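\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand\EE{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\fd{\textsc{fd}}

\begin{document}
\title{An equal-area rule for the capacity drop\\ of product-form tandem queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We model a single lane by a tandem of identical queues with internal
states, bounded service rates and a product-form steady state. The steady
state fixes the fundamental diagram, and we ask what it says about the rate
at which a standing jam discharges. Let the mean speed at gap $n$ be
$V(n/K)$, where $V$ is nondecreasing and mildly regular, and let
$K\to\infty$. We show that the possible discharge rates, optimized over the
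speed of the leading vehicle and multiplied by $K$, fill an explicit
interval. Its upper end is the capacity $\sup V(u)/u$. Its lower end is the
supremum over $y$ of the geometric mean of $V(u)/u$ on $[0,y]$. When $V$ is
convex and then concave, the same holds for a leader at top speed. The whole
interval is obtained with reversible queues having two branches. In
contrast, the multi-speed exclusion process with bounded speeds discharges
exactly at capacity.
\end{abstract}

\section{The outflow of a jam}

When a traffic light turns green, the totally asymmetric exclusion process
lets vehicles through at the \emph{capacity}, which is the maximum of its
fundamental diagram (\fd) \cite{Rost}. The same is true of a large class of
attractive models, whose density follows the entropy solution of the
conservation law given by the \fd{} \cite{Rez,BGRS}. On real roads, the
outflow of a jam is markedly below capacity \cite{Kerner}. This
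\emph{capacity drop} is seen in simulations of slow-to-start cellular
automata \cite{BSSS}, whose steady states are not known in general. In
kinematic wave models it is imposed by an additional rule \cite{JGL}.

Furtlehner and Lasgouttes \cite{FL} introduced a multi-speed exclusion
process whose steady state can be computed. It is a tandem of queues, each
of which draws a new service rate whenever a busy period begins. They
observed that other state graphs for the single queue give other traffic
models, and proposed non-reversible graphs as a way to come closer to the
observed phases of traffic. Some non-reversible graphs still have a product
form \cite{FLS}.

Many state graphs share one stationary law for the queue length. On every
ring they give the same distribution of vehicles and the same mean flow. Do
they also discharge a jam at the same rate, and if not, which rates can
occur? We answer this question when the gaps are measured on a fine lattice.
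If a vehicle with $n$ empty sites ahead has mean speed $V(n/K)$, then under
the assumptions of Section~\ref{sec:model} the possible rates, multiplied by
$K$, tend to the interval $[s_0,s_1]$, where
\begin{equation}\label{eq:s}
 s_0=\sup_{y>0}\ \exp\Bigl(\frac1y\int_0^y\log\frac{V(u)}u\,du\Bigr),
 \qquad s_1=\sup_{u>0}\frac{V(u)}u .
\end{equation}
For general $V$ the speed of the leading vehicle is optimized. For the usual
convex-concave $V$ the leader may simply drive at top speed. Reversible
queues already produce the whole interval, so hysteresis loops which
preserve the product form cannot deepen the drop in this limit.

The closest earlier work concerns conservation laws. When the flux is
neither convex nor concave, a single entropy inequality allows a family of
nonclassical shocks, bounded by a shock of zero dissipation \cite{HL,LeF}.
Our $s_0$ is the speed of such a shock. For non-attractive particle systems,
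Yau's method \cite{Yau} treats smooth solutions, and the method of Fritz and
T\'oth \cite{FT} treats shocks after a strong symmetric dynamics is added.
Neither applies to the question above. We use the one-block argument of
\cite{GPV} and the computation behind Burke's theorem \cite{Kelly}. The idea
that one entropy identifies a rarefaction wave, used in
Section~\ref{sec:concave}, is familiar from \cite{DiP}.

\section{Tandem queue formulation}\label{sec:model}

A queue has a state $z$ in a standard Borel space and holds $X(z)$ clients.
There is a single empty state $o$. An arrival changes the state according to
a Markov kernel $a(z,dz')$. Departures occur according to a rate kernel
$b(z,dz')$, whose total mass $R(z)$ is the service rate. There are no other
transitions. We assume that $R\le\bar\mu$ for some constant $\bar\mu$, and
that $R$ is bounded away from zero on each level $\{X=n\}$, $n\ge1$.

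We say that the queue has \emph{product form} if there is a measure $w$,
finite on each level, such that
\begin{equation}\label{eq:pb}
 w(\{o\})=1,\qquad wb=w,\qquad wa=Rw .
\end{equation}
These are the partial balance equations of \cite{FLS}. They hold in
particular for a \emph{reversible} queue, for which
$w(dz)a(z,dz')=w(dz')b(z',dz)$. Put $w_n=w(X=n)$ and
$Z(\lambda)=\sum_n w_n\lambda^n$, and assume that the radius of convergence
$\lambda_c$ is positive. By \eqref{eq:pb}, the mean service rate on level
$n$ is $w_{n-1}/w_n$, so that $\lambda_c\le\bar\mu$. With Poisson arrivals
of rate $\lambda<\lambda_c$, the tandem has a steady state in which the
queues are independent, with law
\[
 P_\lambda(dz)=\frac{\lambda^{X(z)}w(dz)}{Z(\lambda)},\qquad
 \EE_\lambda R=\lambda,\qquad
 m(\lambda):=\EE_\lambda X=\frac{\lambda Z'(\lambda)}{Z(\lambda)} .
\]

As in \cite{FL}, the queues can be attached to vehicles, the clients being
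the empty sites ahead, or to empty sites, the clients being the vehicles
behind. In both cases the flow is $\lambda/(1+m(\lambda))$. The capacity
\[
 \phi_{\max}=\sup_{\lambda<\lambda_c}\frac{\lambda}{1+m(\lambda)}
\]
thus depends only on the weights $w_n$.

A standing jam corresponds to empty queues $x=1,2,\dots$, the first of which
receives a Poisson process $D_0$ of rate $\Lambda$. Let $D_x(t)$ count the
departures from queue $x$. In the first mapping, vehicle $x$ is at site
$D_x(t)-x$, and $\Lambda$ is the speed of the leader. In both mappings, the
number of vehicles which have passed the stop line is
\[
 N(t)=\#\{x\ge0:\ D_x(t)>x\}.
\]
The lower and upper \emph{discharge rates} are
\[
 q_-(\Lambda)=\sup\{c:\PP(N(t)<ct)\to0\},\qquad
 q_+(\Lambda)=\inf\{c:\PP(N(t)>ct)\to0\}.
\]

A \emph{speed function} is a continuous nondecreasing function $V$ on
$[0,\infty)$, positive on $(0,\infty)$, with $V(\infty)=1$. We also require
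that $\sigma(u)=V(u)/u$ have a finite limit at $0$, and that $\log V$ be
integrable near $0$. It is \emph{S-shaped} if it is convex on $[0,u_0]$ and
concave on $[u_0,\infty)$ for some $u_0\ge0$. Let $\mathcal Q_K$ be the
class of all product-form queues whose mean speed at gap $n$ is $V(n/K)$,
that is,
\begin{equation}\label{eq:w}
 w_n=\prod_{k=1}^n\frac1{V(k/K)} .
\end{equation}
The state space and the bound $\bar\mu$ are arbitrary within this class. All
its members have $\lambda_c=1$ and the same \fd, and we shall see that
$K\phi_{\max}\to s_1$.

\begin{theorem}\label{th:main}
Let $V$ be a speed function and $\delta>0$. There is
$\Lambda_\delta\in(0,1)$ such that the following holds for all large $K$.
\begin{enumerate}
\item[(a)] Every queue of $\mathcal Q_K$ satisfies $Kq_+(\Lambda)\le s_1$
for all $\Lambda$.
\item[(b)] Every queue of $\mathcal Q_K$ satisfies
$Kq_-(\Lambda_\delta)\ge s_0-\delta$. If $V$ is S-shaped, it also satisfies
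$Kq_-(1)\ge s_0-\delta$.
\item[(c)] For each $s\in[s_0,s_1]$, some reversible queue of
$\mathcal Q_K$, with two states on each level $n\ge1$, satisfies
$Kq_-(1)\ge s-\delta$, and $Kq_+(\Lambda)\le s+\delta$ for all $\Lambda$.
\end{enumerate}
\end{theorem}

Time goes to infinity first, for a fixed queue. The drop in (c) is therefore
permanent.

\section{Two constraints on the macroscopic profile}\label{sec:profile}

In this section the product-form queue and the rate $\Lambda$ are arbitrary.
For integer $t$, put
\[
 h_t(\xi,\tau)=t^{-1}D_{\lfloor\xi t\rfloor}(\tau t),\qquad \xi,\tau\ge0 .
\]
These functions are monotone in each variable and bounded by
$D_0(\tau t)/t$, so their laws are tight in $L^1_{\rm loc}$. A \emph{limit
profile} is a limit in law $h$ along a subsequence. It may be random. We
take the version which is $\bar\mu$-Lipschitz in $\tau$, and nonincreasing
and right-continuous in $\xi$. Then $h(\xi,0)=0$, and in a Skorokhod
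representation $h_t\to h$ at every continuity point of $h$.

We write $h(\xi)$ for $h(\xi,1)$. Since $N(t)>x$ if and only if $D_x(t)>x$,
we have $q_-\ge c$ if every limit profile satisfies $h(c)>c$ a.s., and
$q_+\le c$ if every limit profile satisfies $h(c)\le c$ a.s.

The entropy solution for a saturated entrance corresponds to the profile
\[
 H(v)=\sup_{0\le\lambda<\lambda_c}\bigl(\lambda-v\,m(\lambda)\bigr).
\]
The first constraint says that no state graph does better.

\begin{proposition}\label{pr:upper}
Let $h$ be a limit profile and $v\ge0$. Almost surely, for all $\xi\ge0$ and
$0\le\tau\le\tau'$,
\begin{equation}\label{eq:upper}
 h\bigl(\xi+v(\tau'-\tau),\tau'\bigr)\le h(\xi,\tau)+(\tau'-\tau)H(v).
\end{equation}
In particular, almost surely $h(v)\le H(v)$ for all $v\ge0$.
\end{proposition}

\begin{proof}
\emph{Entropy production.} Fix $C>0$ and $\lambda\in(0,\lambda_c)$, and let
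$n=\lceil2Ct\rceil$. Let $f_{t'}$ be the density of the first $n$ queues at
time $t'$ with respect to $P_\lambda^{\otimes n}$. Denote by $J_x$ the
kernel $b\otimes a$ which moves a client from $x$ to $x+1$, and put
\[
 \mathcal D_x(f)=\int\bigl(\sqrt{f(\eta')}-\sqrt{f(\eta)}\bigr)^2
 J_x(\eta,d\eta')\,P_\lambda^{\otimes n}(d\eta).
\]
By \eqref{eq:pb}, the adjoint of the generator satisfies
$L^*1=(\Lambda-\lambda)(R_1/\lambda-1)$, which is bounded. The inequality
$\alpha\log(\beta/\alpha)\le\beta-\alpha-(\sqrt\beta-\sqrt\alpha)^2$ gives
\[
 \frac{d}{dt'}\int f_{t'}\log f_{t'}\,dP_\lambda^{\otimes n}
 \le-\sum_{x<n}\mathcal D_x(f_{t'})+\|L^*1\|_\infty .
\]
The initial entropy is $n\log Z(\lambda)$. Hence
$\int_0^{Ct}\sum_{x<n}\mathcal D_x(f_{t'})\,dt'=O(t)$.

\emph{Two queues.} Fix $k\ge1$, and consider two neighbouring queues holding
$k$ clients in all. We claim that for every square integrable $\varphi$,
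\begin{equation}\label{eq:poinc}
 \min_c\int(\varphi-c)^2\,d(w\otimes w)\le
 C_k\int\bigl(\varphi(\eta')-\varphi(\eta)\bigr)^2
 J_1(\eta,d\eta')\,(w\otimes w)(d\eta),
\end{equation}
both integrals being restricted to $\{X_1+X_2=k\}$. Define $a^*$ by
$w(dz)a^*(z,dz')=w(dz')b(z',dz)$. It is a Markov kernel, and $wa^*=Rw$. Let
$(\zeta_j)$ and $(\zeta^*_j)$ be independent chains started at $o$, with
kernels $a$ and $a^*$. By induction, the laws of $\zeta_j$ and $\zeta_j^*$
lie between two positive multiples of $w$ on level $j$.

Put $\eta_j=(\zeta^*_{k-j},\zeta_j)$. The law of $(\eta_j,\eta_{j+1})$ is at
most a multiple of $(w\otimes w)(d\eta)J_1(\eta,d\eta')$. So the right side
of \eqref{eq:poinc} controls $\EE(\varphi(\eta_j)-\varphi(\eta_0))^2$ for
every $j\le k$. As $\eta_0$ and $\eta_k$ are independent, it also controls
the variance of $\varphi(\eta_0)$. Taking $c=\EE\varphi(\eta_0)$ and summing
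over $j$ proves \eqref{eq:poinc}.

\emph{Local equilibrium.} Consider the queues $x+1,x+2,\dots$ at time $t'$,
where the integer $x$ and the time $t'$ are uniform on $[0,Ct]$. Their mean
lengths are bounded uniformly in $t$, since $O(t)$ clients have entered on
average. The laws of the sequences $(X_{x+i},R_{x+i})_{i\ge1}$ are therefore
tight. Let $\nu$ be a limit point. By convexity, the marginal density of any
fixed number of these queues has $\mathcal D_i=O(1/t)$ on each bond. Apply
\eqref{eq:poinc} to its square root. It follows that under $\nu$, given
$X_i+X_{i+1}=k$ and all other coordinates, the pair $(i,i+1)$ has the law
induced by $w\otimes w$ conditioned on this sum.

Thus $\nu$ is exchangeable, and by de Finetti's theorem it is a mixture of
product laws $\pi^{\otimes\mathbb N}$. Since $\pi$ is a function of the
coordinates $i\ge3$, almost every $\pi\otimes\pi$ has the same conditional
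property. With $c_n=\pi(X=n)/w_n$, the product $c_ic_j$ then depends only on
$i+j$. This forces $c_0>0$ and $c_n=c_0l^n$ for some $l\le\lambda_c$. Given
$X=n$, the mean rate under $\pi$ is $w_{n-1}/w_n$. Consequently
$\EE_\pi(R-vX)=l-vm(l)\le H(v)$. The law of large numbers now gives
\begin{equation}\label{eq:oneblock}
 \lim_{B\to\infty}\int\Bigl(\frac1B\sum_{i=1}^B(R_i-vX_i)-H(v)\Bigr)_+d\nu=0 .
\end{equation}
For each $B$ the integrand is bounded and continuous.

\emph{Conclusion.} Let $\varphi\ge0$ be smooth with compact support in
$(0,C)^2$. We have $X_x=D_{x-1}-D_x$, and $D_x(t')-\int_0^{t'}R_x$ is a
martingale of variance at most $\bar\mu t'$. Hence, in probability,
\[
 \frac1{t^2}\sum_x\int\varphi\Bigl(\frac xt,\frac{t'}t\Bigr)(R_x-vX_x)(t')\,dt'
 =-\iint(\partial_\tau\varphi+v\,\partial_\xi\varphi)\,h_t+o(1).
\]
Averaging $R_x-vX_x$ over $B$ consecutive queues changes the left side by
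$O(B/t)$ in mean. Pass to a subsequence along which both $h$ and $\nu$ are
limits. By \eqref{eq:oneblock}, $\partial_\tau h+v\partial_\xi h\le H(v)$
almost surely, in the sense of distributions. We obtain \eqref{eq:upper} by
smoothing over positive shifts and using right-continuity. The last
assertion follows from the case $\xi=\tau=0$ with rational $v$.
\end{proof}

The second constraint bounds the profile from below. It comes from the fact
that an empty queue has probability $1/Z(\lambda)$ in the steady state.

\begin{proposition}\label{pr:lower}
Let $0<\lambda'<\lambda''\le\Lambda$ with $\lambda''<\lambda_c$, and let
$\xi:[\lambda',\lambda'']\to[0,\infty)$ be nonincreasing. Every limit
profile satisfies almost surely
\begin{equation}\label{eq:lower}
 \int_{\lambda'}^{\lambda''}
 \bigl[h(\xi(\lambda))+\xi(\lambda)m(\lambda)-\lambda\bigr]\frac{d\lambda}\lambda
 \ge-\xi(\lambda')\log Z(\lambda')
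 -\Bigl(\Lambda\log\frac\Lambda{\lambda''}-\Lambda+\lambda''\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
The first $n$ queues and the counter $D_n$ form a Markov process with
bounded rates. We claim that
\begin{equation}\label{eq:dom}
 \PP\bigl(dz_1,\dots,dz_n,\ D_n(t)=k\bigr)\le
 W_t:=e^{-\Lambda t}\frac{(\Lambda t)^k}{k!}\prod_{x=1}^n\Lambda^{X(z_x)}w(dz_x).
\end{equation}
By \eqref{eq:pb}, arrivals at queue $x$ produce the inflow $R_xW_t$, and
departures from queue $n$ produce the inflow $(k/t)W_t$. The outflow is
$(\Lambda+\sum_xR_x)W_t$. So $W_t$ solves the forward equation. As $W_0$
dominates the initial law, and the law of the process is the minimal
nonnegative solution, \eqref{eq:dom} follows.

Take $\lambda_0=\Lambda$ and $\lambda_1,\dots,\lambda_{n+1}\in(0,\lambda_c)$.
Integrating \eqref{eq:dom} gives
\begin{equation}\label{eq:exp}
 \EE\prod_{x=0}^n\Bigl(\frac{\lambda_{x+1}}{\lambda_x}\Bigr)^{D_x(t)}
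 \le e^{-(\Lambda-\lambda_{n+1})t}\prod_{x=1}^nZ(\lambda_x).
\end{equation}
Let $\lambda''=l_0>\dots>l_k=\lambda'$ and $0=\xi_0<\xi_1<\dots<\xi_k$.
Choose $n=\lfloor\xi_kt\rfloor$, $\lambda_{n+1}=l_k$, and
$\lambda_x=l_{j-1}$ for $\xi_{j-1}t<x\le\xi_jt$. Since $D_0(t)/t\to\Lambda$,
Markov's inequality and the Borel--Cantelli lemma show that almost surely
\begin{equation}\label{eq:step}
 \liminf_{t\to\infty}\sum_{j=1}^kh_t(\xi_j,1)\log\frac{l_{j-1}}{l_j}
 \ge\Lambda-l_k-\Lambda\log\frac\Lambda{l_0}
 -\sum_{j=1}^k(\xi_j-\xi_{j-1})\log Z(l_{j-1}).
\end{equation}
Let $\tilde\xi$ be the step function equal to $\xi_j$ on $[l_j,l_{j-1})$.
Summing by parts, the last sum equals
$\int\tilde\xi\,m\,d\lambda/\lambda+\xi_k\log Z(l_k)$. If $\tilde\xi>\xi$,
then $\limsup_t h_t(\tilde\xi(\lambda),1)\le h(\xi(\lambda))$ along the
subsequence defining $h$. Letting such step functions tend to $\xi$, almost
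everywhere and at $\lambda'$, proves \eqref{eq:lower}.
\end{proof}

The choice $\xi\equiv c$, $\lambda'=c$, $\lambda''=\Lambda$ gives
$h(c)\log(\Lambda/c)+c\log Z(\Lambda)\ge\Lambda-c$. We obtain a bound which
holds for any weights, without scaling.

\begin{corollary}\label{co:bound}
If $0<c<\Lambda<\lambda_c$ and
$c\,\bigl(1+\log Z(\Lambda)+\log(\Lambda/c)\bigr)<\Lambda$, then
$q_-(\Lambda)\ge c$.
\end{corollary}

\section{Concave diagrams and the multi-speed process}\label{sec:concave}

When $m$ is convex, which means that the \fd{} is concave, the two
constraints determine the profile. This is the case for the multi-speed
queue of \cite{FL}. There, each busy period has a rate drawn from a law $F$,
and $w(n,d\mu)=\mu^{-n}F(d\mu)$. We assume that $F$ has bounded support,
with minimum $\mu_0>0$. Then $\lambda_c=\mu_0$, and the initial jam has a
rate $\Lambda\ge\mu_0$.

\begin{corollary}\label{co:concave}
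Suppose that $m$ is convex and $\Lambda=\lambda_c$, or that the queue is the
multi-speed queue and $\Lambda\ge\mu_0$. Then, in probability,
$D_{\lfloor vt\rfloor}(t)/t\to H(v)$ for each $v>0$, and
$N(t)/t\to\phi_{\max}$.
\end{corollary}

\begin{proof}
Consider the first case. The function $m$ is analytic, and it is not linear
because $\lambda_c<\infty$. So $\xi=1/m'$ decreases strictly from $1/w_1$ to
some $v_c\ge0$, and $H(\xi(\lambda))=\lambda-\xi(\lambda)m(\lambda)$. By
Proposition~\ref{pr:upper}, the integrand of \eqref{eq:lower} is
nonpositive. The right side tends to $0$ as $\lambda'\to0$ and
$\lambda''\to\lambda_c$, so the integrand vanishes almost everywhere. Hence
$h=H$ on $(v_c,1/w_1)$, and both vanish beyond this interval.

If $0<v\le v_c$, replace $\xi$ by $v$ on $(l,\lambda_c)$. Then
$\int_l^{\lambda_c}[h(v)+vm(\lambda)-\lambda]\,d\lambda/\lambda\ge0$.
Letting $l\to\lambda_c$ gives $h(v)\ge\lambda_c-vm(\lambda_c-)=H(v)$.
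Finally, the root of $H(q)=q$ is $\phi_{\max}$.

For the multi-speed queue, $w_n=\int\mu^{-n}F(d\mu)$ is log-convex. Kaluza's
theorem \cite{Kal} states that $1-1/Z$ then has nonnegative Taylor
coefficients. So has $\log Z$, and $m$ is convex. It remains to prove
\eqref{eq:lower} with $\mu_0$ in place of $\Lambda$.

Let $0<\epsilon<\Lambda-\mu_0$. We first show that almost surely some queue
has an infinite busy period with rate below $\mu_0+\epsilon$. Suppose that
the input of queue $x$ eventually coincides with a Poisson process of rate
larger than $\mu_0$, as it does for $x=1$. Under such an input each new busy
period has a fixed positive probability to be infinite, so one of them is.

Now condition on the whole history of the queues before $x$. The infinite
busy period starts with the $k$-th client and has its rate in $d\mu$ with
probability $p_k\,u_k(\mu)F(d\mu)$. Here $p_k$ is the probability that this
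client finds the queue empty, and $u_k(\mu)$ is the probability that a busy
period of rate $\mu$ started by this client never ends. Each $u_k$ is
nonincreasing. The final rate is therefore below $\mu_0+\epsilon$ with
conditional probability at least $F([\mu_0,\mu_0+\epsilon))>0$. Otherwise we
repeat the argument with queue $x+1$, and we eventually succeed.

Fix integers $x_0,t_0,M$, and condition on the states of queues
$1,\dots,x_0$ at time $t_0$, with $R_{x_0}=\mu$. While its busy period
lasts, queue $x_0$ feeds the next ones with a Poisson process of rate $\mu$.
By \eqref{eq:dom}, these start from a finite configuration which has a
density with respect to $\prod_{x>x_0}\mu^{X_x}w(dz_x)$. Restrict to the
event that this density and the index of the last occupied queue are at most
$M$. Then \eqref{eq:dom} and \eqref{eq:exp} hold for the tandem fed by that
Poisson process, with an extra factor $M$ which does not affect
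\eqref{eq:step}.

Take the union over $x_0,t_0,M$. Finite shifts in space and time do not
change limit profiles, so \eqref{eq:lower} holds with $\mu_0+\epsilon$ in
place of $\Lambda$. Let $\epsilon\to0$.
\end{proof}

Thus the multi-speed process has no capacity drop, whether or not it has a
condensed phase.

\section{The largest possible drop}\label{sec:range}

We return to the weights \eqref{eq:w} and prove parts (a) and (b) of
Theorem~\ref{th:main}. Since $V$ is monotone,
$K^{-1}\log w_n+\int_0^{n/K}\log V\to0$ uniformly in $n$. Laplace's method
gives, for $0<\lambda<1$,
\begin{equation}\label{eq:laplace}
 \frac{\log Z(\lambda)}K\to\psi(\lambda):=\int_0^\infty\log^+\frac\lambda{V(u)}\,du,
 \qquad
 \frac{m(\lambda)}K\to r(\lambda):=\inf\{u:V(u)\ge\lambda\}.
\end{equation}
The second limit follows from the first by convexity in $\log\lambda$. It
holds at the continuity points of $r$, boundedly on compact subsets of
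$(0,1)$. Let $G(y)$ be the geometric mean of $\sigma$ on $[0,y]$, so that
$s_0=\sup G$. As $\int_0^y\log(y/u)\,du=y$,
\begin{equation}\label{eq:psi}
 \psi(V(y))=y\Bigl(1+\log\frac{\sigma(y)}{G(y)}\Bigr)\le\frac{V(y)}{G(y)} .
\end{equation}
We shall also need the profiles
\[
 H_s(v)=\sup_{u\ge0}\bigl(\min(su,V(u))-vu\bigr).
\]
The value $H_s(v)$ is positive for $v<\min(s,s_1)$ and zero otherwise.

\paragraph{Proof of (a).}
Since $\lambda=\EE_\lambda V(X/K)$, we have
\begin{equation}\label{eq:HH}
 H(v/K)\le\sup_u\bigl(V(u)-vu\bigr)=H_{s_1}(v).
\end{equation}
Proposition~\ref{pr:upper} gives $h(s_1/K)=0$, which proves (a). The same
bound gives $K\phi_{\max}\le s_1$, and then $K\phi_{\max}\to s_1$ by
\eqref{eq:laplace}. \qed

\paragraph{Proof of (b).}
We may assume that $s=s_0-\delta$ is positive. Choose $y$ with $G(y)>s$. By
\eqref{eq:psi}, $s\psi(V(y))<V(y)$. So
$s\psi(\Lambda_\delta)<\Lambda_\delta$ for some $\Lambda_\delta$ slightly
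below $V(y)$. Corollary~\ref{co:bound} with $c=s/K$ proves the first
assertion.

Let now $V$ be S-shaped, and let $V'$ be its right derivative. For any
$0<s<s_1$, the set $\{\sigma\ge s\}$ is an interval. Call $y$ its right end,
so that $V(y)=sy$. We claim that
\begin{equation}\label{eq:tangent}
 V'(u)\le s\quad\text{and}\quad H_{s_1}(V'(u))=V(u)-uV'(u)
 \qquad\text{for }u\ge y .
\end{equation}
Indeed, $\sigma$, extended by continuity to $0$, is maximal at some
$y_1\in[u_0,y)$. The chord of $V$ from $y_1$ to $y$ has slope at most $s$.
By concavity, the tangent at $u\ge y$ has slope at most $s$ and lies above
$V$ on $[y_1,\infty)$. On $[0,y_1]$ it then lies above the line of slope
$s_1$ through the origin, hence above $V$. This proves \eqref{eq:tangent}.

Take again $s=s_0-\delta$. The function $u\mapsto\int_0^u\log(\sigma/s)$
takes a positive value, and it increases only on the interval
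$\{\sigma\ge s\}$. It is therefore positive at $y$, which means that
$G(y)>\sigma(y)=s$. By \eqref{eq:psi}, $s\psi(V(y))<V(y)$. We can thus fix
$\lambda'$ near $0$ and $\lambda''$ near $1$ so that, with
$\lambda_*=\min(V(y),\lambda'')$,
\begin{equation}\label{eq:gap}
 s\,\psi(\lambda_*)<\lambda_*-\lambda'-(\lambda''-1-\log\lambda'').
\end{equation}

Apply Proposition~\ref{pr:lower} with $\Lambda=1$, taking $\xi=s/K$ on
$[\lambda',\lambda_*]$ and $\xi=V'(r(\lambda))/K$ on
$(\lambda_*,\lambda'']$. This function is nonincreasing. On the second
interval, Proposition~\ref{pr:upper}, \eqref{eq:HH} and \eqref{eq:tangent}
give $h(\xi)\le\lambda-rV'(r)$. If a limit profile had $h(s/K)\le s/K$ with
positive probability, we would obtain
\[
 \frac sK\Bigl(\log\frac{\lambda_*}{\lambda'}+\log Z(\lambda_*)\Bigr)
 +\int_{\lambda_*}^{\lambda''}V'(r)\Bigl(\frac mK-r\Bigr)\frac{d\lambda}\lambda
 \ \ge\ \lambda_*-\lambda'-(\lambda''-1-\log\lambda'').
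\]
The left side depends only on the weights, and tends to $s\psi(\lambda_*)$.
For large $K$ this contradicts \eqref{eq:gap}, for all queues of
$\mathcal Q_K$ at once. Hence $Kq_-(1)\ge s$. \qed

\section{A reversible slow-to-start mechanism}\label{sec:two}

We use a state graph of the same shape as in the two-speed model of
\cite{FL}: two branches joined at the empty state. The only change is that
the rate varies along each branch. A driver who restarts picks branch 1 with
probability $1-p$ and branch 2 with probability $p$, and keeps it until the
gap closes again. Branch 1 governs the front of the jam. Branch 2 is seldom
entered and seldom left, and it carries almost all the stationary weight at
gaps of order $K$.

Fix $s>s_0$, and put
\[
 U(u)=\min(su,1),\qquad \theta_n=\prod_{k=1}^n\frac{V(k/K)}{U(k/K)} .
\]
There is $\kappa<1$ such that, for all large $K$,
\begin{equation}\label{eq:theta}
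 \theta_n\le\kappa^{\min(n,\lfloor K/s\rfloor)}\qquad(n\ge0).
\end{equation}
Indeed $\sigma(0+)\le s_0<s$, so for some $\epsilon>0$ the factors with
$k\le\epsilon K$ are at most a constant smaller than $1$. For
$\epsilon K\le n\le K/s$, we have $n^{-1}\log\theta_n=\log(G(n/K)/s)+o(1)$
uniformly, and $G\le s_0$. The factors with $k>K/s$ are at most $1$.

The service rates on the two branches are
\[
 g_1(n)=U(n/K),\qquad
 g_2(n)=V(n/K)\,\frac{1-(1-p)\theta_{n-1}}{1-(1-p)\theta_n}.
\]
By \eqref{eq:theta} they are positive, and at most $\bar\mu=1/(1-\kappa)$
whatever $p$. Both tend to $1$ as $n\to\infty$. The graph is a tree, so the
queue is reversible, with
\[
 w(n,1)=(1-p)\theta_nw_n,\qquad w(n,2)=\bigl(1-(1-p)\theta_n\bigr)w_n .
\]
These weights add up to $w_n$. The queue therefore belongs to $\mathcal Q_K$
for every $p\in(0,1)$.

\begin{proposition}\label{pr:two}
Let $s>s_0$ and $\delta>0$. For $K$ large, and then $p$ small enough, every
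limit profile has the following properties almost surely.
\begin{enumerate}
\item[(i)] For any $\Lambda$, $h(\xi,\tau)=0$ when $K\xi\ge(s+\delta)\tau$.
\item[(ii)] If $\Lambda=1$, then $h(v/K)\ge H_s(v)-\delta$ for all $v\ge0$.
\item[(iii)] If $V$ is S-shaped and $s<s_1$, then
$h(v/K)\le H_s(v)+\delta$ for all $v\ge0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $T_x$ be the time of the first departure from queue $x$. Fix
$\gamma>1$ and an integer $B\ge2$, and put $t_B=BK/(\gamma s)$. Condition on
the past at time $T_x$, restart the clock, and number the next queues
$1,\dots,B$. Queues $2,\dots,B$ are empty. They receive on average at most
$B\bar\mu t_B$ arrivals before time $t_B$. So one of them enters branch 2 by
then with probability at most $pB\bar\mu t_B$.

Until this happens, their service rates are at most $sX_i/K$. The process
\[
 Y=\sum_{i=2}^B\gamma^iX_i+\gamma^{B+1}D_B
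\]
then has drift at most $\gamma^2\bar\mu+(\gamma-1)sY/K$. By Gronwall's lemma,
the stopped process has mean at most
$\gamma^2\bar\mu t_B\,e^{(1-1/\gamma)B}$ at time $t_B$. Therefore
\[
 \PP\bigl(T_{x+B}-T_x\le t_B\mid\text{past at }T_x\bigr)
 \le pB\bar\mu t_B
 +\gamma\bar\mu t_B\Bigl(\frac{e^{1-1/\gamma}}\gamma\Bigr)^B .
\]
Since $e^{1-1/\gamma}<\gamma$, this is smaller than any given $\epsilon>0$
if we take first $B$ large and then $p$ small. Comparison with independent
trials gives $\liminf T_x/x\ge(1-\epsilon)K/(\gamma s)$ almost surely. It
suffices to choose $\gamma s/(1-\epsilon)<s+\delta$.

(ii) Fix a small $\epsilon>0$ and let $\tilde V=\min(U,V)$. Put
$g(n)=(1-\epsilon)\tilde V(n/K)$ for $n>\epsilon K$, and $g(n)=0$ otherwise.
This function is nondecreasing. As $g_2(n)\ge(1-\theta_{n-1})V(n/K)$, the
bound \eqref{eq:theta} shows that $g\le\min(g_1,g_2)$ for large $K$.

Let $u>\epsilon$ and $\lambda=(1-2\epsilon)\tilde V(u)$. Consider a
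stationary tandem of birth and death queues $\tilde X_x$, on
$\{n\ge\lfloor\epsilon K\rfloor\}$, with arrival rate $\lambda$ and service
rates $g$. By Burke's theorem, its queue lengths are independent and its
departure processes $\tilde D_x$ are Poisson of rate $\lambda$. For
$n\ge uK$ we have $\lambda/g(n)\le1-\epsilon$, so that
$\EE\tilde X_x\le uK+1+1/\epsilon$.

Put $\tilde h_x(t)=\tilde D_x(t)-\sum_{1\le i\le x}\tilde X_i(0)$. The two
tandems can be coupled so that $D_x\ge\tilde h_x$ for all $x$ and all times.
For $x=0$ this is done by thinning. If $D_x=\tilde h_x$ for some $x\ge1$,
then $X_x\ge\tilde X_x$. Hence $R_x\ge g(\tilde X_x)$, and $D_x$ can be made
to jump whenever $\tilde h_x$ does. The law of large numbers gives
\[
 h(v/K)\ge(1-2\epsilon)\tilde V(u)-v\Bigl(u+\frac{1+1/\epsilon}K\Bigr).
\]
For $v\le s$ we take the supremum over $u>\epsilon$, noting that
$\tilde V\le s\epsilon$ on $[0,\epsilon]$. For $v>s$ we have $H_s(v)=0$.
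This proves (ii) when $\epsilon$ is small and $K$ is large.

(iii) Choose $s'\in(s,s_1)$ with $s'/s\le1+\delta$, so that
$H_{s'}\le H_s+\delta$. By (i) we may assume that $h(\xi,\tau)=0$ for
$K\xi\ge s'\tau$. Let $y$ be the largest root of $V(y)=s'y$, and $c=V'(y)$.
By \eqref{eq:tangent}, $H_{s_1}(c)=(s'-c)y$.

For $v\le c$, the supremum in \eqref{eq:HH} can be restricted to $u\ge y$,
so $h(v/K)\le H_{s'}(v)$. For $c<v<s'$, define $\tau$ by
$s'\tau+c(1-\tau)=v$. Apply \eqref{eq:upper} with speed $c/K$, from the
point $(s'\tau/K,\tau)$ where $h$ vanishes:
\[
 h(v/K)\le(1-\tau)(s'-c)y=(s'-v)y\le H_{s'}(v).
\]
For $v\ge s'$ we have $h(v/K)=0$.
\end{proof}

\paragraph{Proof of Theorem~\ref{th:main}(c).}
Choose a finite set of numbers larger than $s_0$ which meets
$(s,s+\delta/2]$ for every $s\in[s_0,s_1]$. Given $s$, build the queue above
with such a number $\tilde s$. By (i), applied with tolerance $\delta/2$, we
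get $Kq_+(\Lambda)\le s+\delta$. Let $v=\tilde s-\delta$, which we may
assume positive. Since $v<\min(\tilde s,s_1)$, we have $H_{\tilde s}(v)>0$.
By (ii), applied with a tolerance smaller than this value, $h(v/K)>v/K$ for
large $K$. Hence $Kq_-(1)\ge v\ge s-\delta$. \qed

\section{The equal-area rule and numerical examples}

For S-shaped $V$ and $s_0<s<s_1$, Proposition~\ref{pr:two} gives the whole
profile up to $\delta$. Vehicles leave the jam through a front of speed
$s/K$. They enter a plateau of spacing $yK$ and speed $V(y)$, where $y$ is
the largest root of $V(y)=sy$, and then accelerate further in a rarefaction
fan if $V(y)<1$. The chord $su$ crosses the graph of $V$, so the front is a
nonclassical shock in the sense of \cite{LeF}. The condition $s\ge s_0$ reads
\[
 \int_0^y\log V(u)\,du\ \le\ \int_0^y\log(su)\,du .
\]
This is the entropy inequality of the front for the entropy
$\int_0^u\log V$. The deepest drop occurs when the graph and its chord
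enclose equal areas on a logarithmic scale.

By \eqref{eq:s}, we have $s_0<s_1$ exactly when $\sup\sigma>\sigma(0+)$. For
$V(u)=u^2/(1+u^2)$, integration gives
$\log G(y)=\log\sigma(y)+1-2\arctan(y)/y$. The equal-area rule becomes
$y=2\arctan y$, that is $y\simeq2.331$. For $V(u)=\min(u^\beta,1)$ with
$\beta\ge1$, we have $\log G(y)=1-\beta/y-\log y$ for $y\ge1$, which is
maximal at $y=\beta$.

\begin{center}
\begin{tabular}{lccc}
\hline
$V(u)$ & $s_1$ & $s_0$ & largest relative drop\\
\hline
concave & $V'(0)$ & $V'(0)$ & $0$\\
$u^2/(1+u^2)$ & $0.5$ & $0.362$ & $27.5\,\%$\\
$\min(u^\beta,1)$ & $1$ & $1/\beta$ & $1-1/\beta$\\
\hline
\end{tabular}
\end{center}

The last line shows that a tandem of reversible queues can discharge at an
arbitrarily small fraction of its capacity.

\section{Perspectives}

A product-form steady state does not in general determine the outflow of a
jam. On a fine lattice it determines the interval \eqref{eq:s}, and the
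state graph selects a point of it. A capacity drop therefore requires
neither a non-reversible queue nor a singularity of the stationary \fd.

Several points remain open. Section~\ref{sec:profile} applies to fixed
weights, but we have shown its lower bound to be sharp only as $K\to\infty$,
when the length of a vehicle is small compared with the gaps. For a leader
at top speed, the bound $s_0$ is proved only for S-shaped $V$. For the
two-branch queue we have confined $N(t)/t$ to a short interval, without
proving that it converges. Finally, it would be interesting to know whether
some birth and death queue, that is a plain zero-range process with
non-monotone rates, already has a capacity drop.

\end{document}
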